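\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\mm}{m_{\min}}

\title{Computational Resolution Limits from Polylogarithmically\\ Many Projections in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection methods locate point sources in $\R^k$ from Fourier data on lines through the origin. We show that very few lines, fixed in advance, are enough for super-resolution of every configuration. For fixed $k\ge2$ and every $n\ge 2$ we construct explicitly $O((\log n)^{c_k})$ lines, with $2n$ samples on each, below the cut-off frequency $\Omega$. Suppose that the $n$ sources and all competing measures lie in the ball of radius $(n-1)\pi/(2\Omega)$, that the complex amplitudes of the sources have modulus at least $\mm$, and that the noise is below $\sigma$. Then these samples determine the source number at separation $C_kn^{1-1/k}\Omega^{-1}(\sigma/\mm)^{1/(2n-2)}$. They determine the support stably under the same condition with exponent $1/(2n-1)$. Both exponents are optimal even when the whole band is measured. Under the second condition, given $n$ and bounds on the noise, amplitudes and separation, a deterministic algorithm finds every source to within a quarter of the separation in polynomially many arithmetic operations. For polylogarithmically many lines and estimates valid at all noise levels, the factor $n^{1-1/k}$ is optimal up to a power of $\log n$.
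\end{abstract}

\section{Introduction}

An imaging system passes only the frequencies below some cut-off $\Omega$. The classical criteria turn this into a resolution limit of order $1/\Omega$, but once the data are processed numerically the true limit depends on the noise. For many point sources this dependence was first quantified by Donoho \cite{Donoho}; see \cite{BGY} for sharp rates off the grid. Liu and Zhang \cite{LZ1} formulated it in terms of computational resolution limits. For $n$ sources on a line, with amplitudes at least $\mm$ and noise level $\sigma$, counting the sources requires a separation of order $\Omega^{-1}(\sigma/\mm)^{1/(2n-2)}$. Locating them requires $\Omega^{-1}(\sigma/\mm)^{1/(2n-1)}$.

In \cite{LZ} they obtained the same exponents in $\R^k$ by projecting onto subspaces that keep the sources apart. The subspaces in their proof depend on the sources. Their planar algorithms scan about $n^2/2$ fixed lines, and pair two projections by trying all $n!$ permutations. Their constants grow like $n^{2(1+1/2+\dots+1/(k-1))}$. They attributed this growth to the projections and conjectured that it can be removed. Constants linear in $n$ were later obtained from a full square or cube of frequencies by Liu and Ammari \cite{LA} and, for number detection in every dimension, by Huang, Li and Liu \cite{HLL}. For Gaussian mixtures, again with full-dimensional data, Gassiat and Naulet \cite{GN} showed that the underlying interpolation problem is no harder than on a line, up to a factor $e^{O(n)}$.

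This leaves a basic question about the projection strategy: how many lines does it need, and what resolution do they give? Lines correspond to linear sub-arrays, and they underlie several multivariate Prony methods \cite{PW,PT}. A few random lines serve a given configuration with high probability \cite{CM}, but a fixed array has to serve all configurations. For exact data in the plane, any $n+1$ projections determine $n$ points \cite{Renyi,Heppes}. Matou\v sek, P\v r\'iv\v etiv\'y and \v Skovro\v n \cite{MPS} proved that $O(\log n\log\log n)$ suitably generic projections suffice and that order $\log n$ are necessary; see \cite{Dym,LS} for the exact problem in $\R^k$. Uniqueness alone gives no bound on the constant in a resolution estimate. The uniform guarantees with polynomial constants that we know of in this literature, such as those of \cite{LZ,Dym}, use polynomially many directions.

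In this paper we show that polylogarithmically many explicit lines suffice in each fixed dimension, when the sources and their competitors lie in the field of view used in \cite{LZ}. The lines attain both optimal noise exponents with a constant of order $n^{1-1/k}$ (Theorems \ref{thm:num} and \ref{thm:supp}). Given $n$ and the usual a priori bounds, the sources can also be located at this separation in polynomial time (Theorem \ref{thm:alg}). Conversely, an estimate that uses polylogarithmically many lines and holds at all noise levels must have a constant of at least $n^{1-1/k}$ divided by a power of $\log n$ (Proposition \ref{prop:lower}). We make no claim about the best constant for the full band.

With so few lines, every line may see colliding sources, and a given source may cancel out on all of them. The problem therefore cannot be reduced to one good line. Our proof has three ingredients.
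\begin{enumerate}
\item We construct a polylogarithmic family of directions that separates \emph{most} points of any finite set of polynomial size. Its distortion is large, of order $\exp(C\log^2n)$.
\item We estimate the mass of a projected cluster through the logarithmic potential of the projected atoms. The distortion is then paid only for the few atoms near the cluster.
\item We show that a source hidden by cancellation forces an exponentially growing family of cancelling clusters. The directions change from one generation to the next in such a way that the potential stays bounded.
\end{enumerate}
The first ingredient is a geometric analogue of a lossless expander. The growth, peeling and list recovery arguments are modelled on those for expander codes and sparse recovery \cite{SS,BGIKS,GUV}. The one-dimensional step of the algorithm is a variant of Capon's estimator \cite{Capon}.

\subsection{Organization of the paper}
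Section 2 describes the sampling set and states the results. Section 3 proves the resolution estimates and the lower bounds. Section 4 gives the algorithm and its analysis. The projection lemmas are proved in the appendix, which depends only on the definitions in Section 2.1.

\section{Main results on resolution limits from few projections}

Fix $k\ge2$ and let $n\ge2$. Throughout, $C$ and $c$ denote positive constants depending only on $k$, and $\|\cdot\|$ is the Euclidean norm. The field of view and the sources are
\[
\B=\Big\{y\in\R^k:\|y\|<\frac{(n-1)\pi}{2\Omega}\Big\},\qquad
\mu=\sum_{j=1}^na_j\delta_{y_j},\quad y_j\in\B,\ a_j\in\mathbb C\setminus\{0\}.
\]
Put $\mm=\min_j|a_j|$ and $d_{\min}=\min_{p\ne j}\|y_p-y_j\|$. On a set $\Gamma\subset\{\|\omega\|\le\Omega\}$ we observe
\begin{equation}\label{eq:model}
Y(\omega)=\F\mu(\omega)+W(\omega)=\sum_{j=1}^na_je^{iy_j\cdot\omega}+W(\omega),\qquad |W(\omega)|<\sigma .
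\end{equation}

\begin{defi}
A discrete measure $\hat\mu$ is $\sigma$-admissible if it is supported in $\B$ and $|\F\hat\mu-Y|<\sigma$ on $\Gamma$.
\end{defi}

No separation and no amplitude bound is imposed on $\hat\mu$. In \cite{LZ} competitors are confined to $\B$ for support recovery only. We confine them in both problems, to exclude aliasing from finitely many samples.

\subsection{The sampling set}\label{sec:array}
Put $\ell=4\lceil\log_2(2n)\rceil$, $J=80\ell$, $B=2000k\ell^2$ and $\lambda=\lceil\log_2k\rceil$. For a positive integer $\Lambda$ let
\[
\theta=\frac1{2kJ}\Big(\frac{e^{-J^2}}{8\Lambda}\Big)^{k-1},\qquad
\varepsilon=4^{-k}2^{-(2B+3)\lambda}\theta,\qquad
\gamma=2^{-k-4-2\ell}\varepsilon .
\]
Fix the least $\Lambda$ for which $\gamma^J\ge e^{-\Lambda}$. Since $B\le\log(1/\gamma)\le C(\ell^2+\log\Lambda)$, we have
\begin{equation}\label{eq:Lambda}
B\le\Lambda\le C\ell^3,\qquad\text{and hence}\qquad e^{\Lambda}\le C^n .
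\end{equation}
The proofs use the truncated logarithmic kernel
\[
\psi(s)=\min\{\Lambda,\ \log^+(1/|s|)\},\qquad\psi(0)=\Lambda .
\]

Let $\mathcal T=\{2^{-i}+2^{-B-1-j}:1\le i,j\le B\}$. For $\tau\in\mathcal T^\lambda$ and $1\le i\le k$, let $w_i(\tau)$ be the product of those $\tau_b$ for which the $b$-th binary digit of $i-1$, counted from the right, is one. Thus $w_1=1$ and $0<w_i\le1$. Define
\[
v(t)=(1,t,\dots,t^{k-1}),\qquad u(t,\tau)=v(t)+\theta\,(0,w_2(\tau),\dots,w_k(\tau)).
\]
For $0\le t\le2$ both vectors have norm at most $2^k$. The parameter $t$ is the sum of a base point and an offset, taken from
\[
\mathcal P=\{1/\Lambda,2/\Lambda,\dots,1\},\qquad
\mathcal S_j=\{e^{-J^2+m/\Lambda}:m\in\mathbb Z,\ (j-1)J\Lambda<m\le jJ\Lambda\},\quad1\le j\le J.
\]
The offsets lie in $(e^{-J^2},1]$ and increase with $j$. For $t_0\in\mathcal P$, let $\U_j(t_0)$ be the family of vectors $u(t_0+s,\tau)$ with $s\in\mathcal S_j$ and $\tau\in\mathcal T^\lambda$. Let $\U_j$ be the union over $t_0$, and $\U$ the union over $j$. Proportions and probabilities in these families refer to the uniform distribution of the parameters. The sampling set is
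\begin{equation}\label{eq:Gamma}
\Gamma=\Big\{\frac{m\Omega}{2^{k+1}n}\,u:\ u\in\U,\ m=0,\dots,2n-1\Big\}.
\end{equation}
It lies in the band $\|\omega\|\le\Omega$, and the number of lines is at most
\[
|\U|=\Lambda^2J^2B^{2\lambda}\le C(\log n)^{8+4\lceil\log_2k\rceil}.
\]
The set $\Gamma$ depends only on $k$, $n$ and $\Omega$. In the next three theorems $Y$ is given by \eqref{eq:model} on this set, and $C_k$ is a sufficiently large constant depending only on $k$.

\subsection{Resolution limit for number detection}

\begin{thm}\label{thm:num}
If
\begin{equation}\label{eq:sepnum}
d_{\min}\ge\frac{C_k\,n^{1-1/k}}{\Omega}\Big(\frac\sigma\mm\Big)^{\frac1{2n-2}},
\end{equation}
then every $\sigma$-admissible measure has at least $n$ atoms.
\end{thm}

\subsection{Resolution limit for stable support recovery}
Let $SRF=\pi/(\Omega d_{\min})$ be the super-resolution factor.

\begin{thm}\label{thm:supp}
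Suppose that
\begin{equation}\label{eq:sepsupp}
d_{\min}\ge\frac{C_k\,n^{1-1/k}}{\Omega}\Big(\frac\sigma\mm\Big)^{\frac1{2n-1}},
\end{equation}
and let $\hat\mu=\sum_{j=1}^n\hat a_j\delta_{\hat y_j}$ be $\sigma$-admissible. Its atoms can be numbered so that, for all $j$, we have $\|\hat y_j-y_j\|<d_{\min}/2$ and
\[
\|\hat y_j-y_j\|\le\frac{(C_kn^{1-1/k})^{2n-1}}{\Omega}SRF^{2n-2}\frac\sigma\mm,\qquad
|\hat a_j-a_j|\le\big(C_kn^{1-1/k}SRF\big)^{2n-1}\sigma .
\]
\end{thm}

The examples in \cite[Section 2]{LZ} show that the exponents in \eqref{eq:sepnum} and \eqref{eq:sepsupp} cannot be improved, even with data on the whole band.

In the next theorem we count exact arithmetic operations, comparisons and evaluations of elementary functions.

\begin{thm}\label{thm:alg}
Suppose that we are given $Y$, $n$, $\Omega$, $\sigma$, bounds $\mm\le|a_j|\le m_{\max}$, and a number $d\le d_{\min}$ that satisfies \eqref{eq:sepsupp} in place of $d_{\min}$. A deterministic algorithm returns $n$ points, one within $d/4$ of each source. For fixed $k$, its number of operations is polynomial in $n$ and $\log(2+m_{\max}/\sigma)$.
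\end{thm}

\begin{remark}
Since the sources must fit into $\B$, the separation conditions can hold only when $\sigma/\mm$ is exponentially small in $n$, as in \cite{LZ}. We have not optimized $C_k$ or the power of $\log n$, and $|\U|$ is smaller than $n$ only for very large $n$.
\end{remark}

\subsection{Remark on the price of projections}
Order $\log n$ lines are necessary, by a known construction \cite{MPS,Dym}. Split $(k-1)q$ lines into $q$ groups of $k-1$, and choose a nonzero vector $e_i$ orthogonal to the $i$-th group, with rapidly decreasing lengths. The convolution of the measures $\delta_0-\delta_{e_i}$ has $2^q$ atoms, and its Fourier transform vanishes on all the lines. If $2^q\le n$, number detection therefore fails even without noise.

The factor $n^{1-1/k}$ is also forced, in the following two senses. Let $\mu_d$ consist of $n$ sources of amplitude $\mm$ on a cubic grid of spacing $d$, all within distance $R=\sqrt k\,n^{1/k}d$ of the origin. By a line we now mean its part in the band $\|\omega\|\le\Omega$.

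\begin{prop}\label{prop:lower}
\textup{(a)} Let $1\le L<n$, $M=\lfloor(n-1)/L\rfloor$ and $d=M/(e^2\sqrt k\,n^{1/k}\Omega)$. For any $L$ lines through the origin, there is a positive measure $\hat\mu$ in $\B$ with fewer than $n$ atoms such that $|\F\hat\mu-\F\mu_d|\le ne^{-M}\mm$ on all of them.

\textup{(b)} Let $0<\sigma<\mm$ and $d=\frac{n-1}{2e\sqrt k\,n^{1/k}\Omega}(\sigma/\mm)^{1/(2n-2)}$. For each single line through the origin, there is such a measure with $|\F\hat\mu-\F\mu_d|<\sigma$ on that line.
\end{prop}

Suppose that $ne^{-M}<1$. By (a), any estimate of the form \eqref{eq:sepnum} that uses $L$ lines and holds at all noise levels has a constant of at least $cn^{1-1/k}/L$. This is so even if the lines are chosen with knowledge of the sources. The same follows for \eqref{eq:sepsupp} on adding atoms of negligible amplitude to $\hat\mu$. By (b), at every noise level, a test that examines one line at a time cannot improve on \eqref{eq:sepnum} by more than a constant factor, even if it may try every direction. We leave open whether the joint use of a few lines permits a smaller constant at noise levels far below $e^{-n/L}\mm$.

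\section{Proof of main results}

Put $d=d_{\min}$ and measure lengths in units of $n^{1/k}d$. The sources become points $x_1,\dots,x_n$ at mutual distances at least $n^{-1/k}$. We keep the letter $\B$ for the rescaled field of view. The sampled frequencies become $mhu$, where
\[
h=\frac{\Omega d}{2^{k+1}n^{1-1/k}}\le n,\qquad\text{and}\qquad h\,|u\cdot(x-x')|\le\pi/2\quad(x,x'\in\B,\ u\in\U).
\]
We work at the scales
\[
\rho_j=e^{-2\Lambda}\gamma^j\in[e^{-3\Lambda},e^{-2\Lambda}],\qquad0\le j\le J.
\]
The comparisons between scales below all follow from
\[
e^{-\Lambda}\le\gamma=2^{-k-4-2\ell}\varepsilon,\qquad\varepsilon\le\theta\le1/J,\qquad(2n)^4\le2^\ell .
\]

Finite families of points may contain repetitions. An \emph{$r$-cluster} of a family is a connected component of the graph that joins two indices when their points are at distance at most $r$. In a family of $N$ points it has diameter less than $Nr$. For a family $(x_q)_{q\le N}$ define the projected potential
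\[
\Phi(x,u)=\frac1N\sum_{q=1}^N\psi\big(u\cdot(x_q-x)\big).
\]
The kernel $\psi$ is $e^\Lambda$-Lipschitz. Hence, for $N\le 2n$,
\begin{equation}\label{eq:lip}
|\Phi(x,u)-\Phi(x',u)|\le1/J\qquad\text{if }|u\cdot(x-x')|\le2^kN\rho_0 .
\end{equation}
A volume comparison shows that, for $i\ge2$, the $i$-th nearest source to any point is at distance at least $\frac12n^{-1/k}(i^{1/k}-1)\ge c(i/n)^{1/k}$. Together with \eqref{eq:Lambda}, this gives a constant $\kappa_*$, depending only on $k$, such that
\begin{equation}\label{eq:pot}
\sum_{j=1}^n\psi(\|x_j-x\|)\le\Lambda+Cn\le\kappa_*n\qquad\text{for all }x\in\R^k .
\end{equation}

\subsection{The mass of a small cluster}

\begin{lem}\label{lem:1d}
Let $N\le2n$, let $x_1,\dots,x_N$ be any points of $\B$, and let $u\in\U$. Put $z_q=u\cdot x_q$, $\zeta_q=e^{ihz_q}$ and $Q_0(\zeta)=\prod_q(\zeta-\zeta_q)$. Suppose that $|\sum_qc_q\zeta_q^m|\le\eta$ for $0\le m<N$.
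\begin{enumerate}
\item[(i)] The polynomial $Q_0(\zeta)\sum_qc_q/(\zeta-\zeta_q)$ has modulus at most $4^N\eta$ for $|\zeta|\le2$.
\item[(ii)] Let $x$ be within $\rho_0$ of $\B$, and let $z\in\mathbb C$ satisfy $|z-u\cdot x|\le e^{-\Lambda}/2$. Then $|e^{ihz}|\le2$ and $|e^{ihz}-\zeta_q|\ge h|z-z_q|/4$. If moreover $|z-z_q|\ge e^{-3\Lambda}/4$, then
\[
|e^{ihz}-\zeta_q|\ge\frac h{16}\,e^{-3\psi(u\cdot(x_q-x))}.
\]
\item[(iii)] Let $r=2^k\rho_j$ for some $j$, and let $S$ be the $r$-cluster of $(z_q)$ that contains the index $p$. If $\Phi(x_p,u)\le\kappa$, then $|\sum_{q\in S}c_q|$ and $|\sum_{q\in S}c_q(z_q-z_p)|$ are both at most $\eta h^{1-N}(64e^{3\kappa})^N$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $Q_0=\sum_ib_i\zeta^i$, so that $\sum|b_i|\le2^N$. The polynomial in question equals
\[
\sum_qc_q\frac{Q_0(\zeta)-Q_0(\zeta_q)}{\zeta-\zeta_q}=\sum_ib_i\sum_{m<i}\zeta^{i-1-m}\sum_qc_q\zeta_q^m ,
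\]
and the bound follows.

(ii) We have $h|\operatorname{Im}z|\le\log2$ and $|h(z-z_q)|\le2$. The first two claims follow because $|e^w-1|\ge|w|/4$ for $|w|\le2$. For the last one, put $s=|u\cdot(x_q-x)|$. If $s\ge e^{-\Lambda}$, then $|z-z_q|\ge s/2\ge e^{-\psi(s)}/2$. Otherwise $\psi(s)=\Lambda$, and we use the hypothesis on $|z-z_q|$.

(iii) Take the circle with diameter $[\min_Sz_q-r/2,\ \max_Sz_q+r/2]$. It encloses exactly the nodes in $S$ and stays at distance at least $r/2$ from every node. Its disc lies within $Nr\le e^{-\Lambda}/2$ of $z_p$. By (ii), the poles in this disc of
\begin{equation}\label{eq:F}
F(z)=ihe^{ihz}\sum_q\frac{c_q}{e^{ihz}-\zeta_q}
\end{equation}
come from the indices $q\in S$, and each contributes the residue $c_q$ at $z_q$. On the circle, (i) and (ii) give $|F|\le2h\cdot4^N\eta\,(16e^{3\kappa}/h)^N$. Now integrate $F(z)$ and $(z-z_p)F(z)$ over the circle, whose diameter is less than one.
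\end{proof}

The next proposition passes from clusters on a line to clusters in $\R^k$. For a set $K$ of indices we write $\nu(K)=\sum_{q\in K}c_q$.

\begin{prop}\label{prop:mass}
Let $N\le2n$, and let $\nu=\sum_{q=1}^Nc_q\delta_{x_q}$, with arbitrary $x_q\in\B$, satisfy $|\F\nu|\le2\sigma$ at all sampled frequencies. Put $\mathcal E(\kappa)=2\sigma h^{1-N}(64e^{3\kappa})^N$. If $\frac1N\sum_q\psi(\|x_q-x_{p_0}\|)\le\kappa$, then the $\rho_0$-cluster $K_0$ containing $p_0$ satisfies
\[
|\nu(K_0)|\le e^\Lambda\,\mathcal E(\kappa+80k).
\]
\end{prop}

\begin{proof}
Write $\mathcal E=\mathcal E(\kappa+80k)$ and suppose that $|\nu(K_0)|>e^\Lambda\mathcal E$. For $0\le j\le J$ put
\[
\alpha_j=(2N^2)^{-j}|\nu(K_0)|,\qquad\kappa_j=\kappa+6k+(70k+2)j/J .
\]
Then $\alpha_j\ge\gamma^J|\nu(K_0)|>\mathcal E$ and $\kappa_j\le\kappa+80k$. By Lemma \ref{lem:potential}(a), there is $t_0\in\mathcal P$ such that $u_0=v(t_0)$ satisfies $\Phi(x_{p_0},u_0)\le\kappa_0$. We shall choose $u_j\in\U_j(t_0)$, $1\le j\le J$, so that the following holds for every $j$.
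\begin{quote}
There are at least $1.6^j$ distinct $\rho_j$-clusters $K$, each of which has $|\nu(K)|\ge\alpha_j$ and contains an index $p$ with $\Phi(x_p,u_j)\le\kappa_j$.
\end{quote}
This is true for $j=0$. It is impossible for $j=J$, because $1.6^J>N$.

Assume it for some $j<J$. In each of the given clusters choose a $\rho_{j+1}$-cluster whose mass has modulus at least $\alpha_j/N$, and choose an index in it. Let $Z$ be the set of chosen indices, and let $K_p$ be the chosen cluster containing $p\in Z$. The points $x_p$, $p\in Z$, are more than $\rho_j$ apart. By \eqref{eq:lip} they satisfy $\Phi(x_p,u_j)\le\kappa_j+1/J$.

Take $u$ at random in $\U_{j+1}(t_0)$ and fix $p\in Z$. By Lemma \ref{lem:potential}(b) and Markov's inequality,
\begin{equation}\label{eq:step}
\Phi(x_p,u)\le\kappa_j+(70k+1)/J
\end{equation}
with probability at least $0.9$. With probability at least $0.9$, the point $x_p$ lies outside the exceptional set that Lemma \ref{lem:proj} assigns to $\{x_q:q\in Z\}$. Hence there is a vector $u=u_{j+1}$ for which both events hold for all $p$ in a set $Z'\subset Z$ with $|Z'|\ge0.8|Z|$.

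For $p\in Z'$, let $S_p$ be the $2^k\rho_{j+1}$-cluster of $(u\cdot x_q)_{q\le N}$ that contains $p$. It is a union of $\rho_{j+1}$-clusters of $(x_q)$. Its diameter on the line is less than $2^kN\rho_{j+1}<\varepsilon\rho_j$. By Lemma \ref{lem:proj}, the sets $S_p$ with $p\in Z'$ are therefore disjoint. Lemma \ref{lem:1d}(iii) and \eqref{eq:step} give
\[
|\nu(S_p)|\le\mathcal E<\alpha_{j+1}\le\alpha_j/(2N).
\]
Since $|\nu(K_p)|\ge\alpha_j/N$, the set $S_p\setminus K_p$ contains a $\rho_{j+1}$-cluster $K_p'$ with $|\nu(K_p')|\ge\alpha_j/(2N^2)=\alpha_{j+1}$. By \eqref{eq:lip} and \eqref{eq:step}, every $q\in S_p$ has $\Phi(x_q,u)\le\kappa_{j+1}$. The $2|Z'|\ge1.6|Z|$ clusters $K_p$ and $K_p'$ complete the induction.
\end{proof}

\subsection{Proofs of results for number detection}
We start with a step common to both problems. Let $\hat\mu=\sum_{i=1}^{n'}\hat a_i\delta_{\hat x_i}$ be $\sigma$-admissible, where $n'\in\{n-1,n\}$ and zero amplitudes are allowed. Regard $\nu=\mu-\hat\mu$ as a family of $N=n+n'$ atoms, so that Proposition \ref{prop:mass} applies. Call a source \emph{matched} if some $\hat x_i$ lies within $\rho_0$ of it, and select one such $\hat x_i$ for each matched source. The selected atoms are distinct, because $4\rho_0<n^{-1/k}$.

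Let $I$ be the set of unmatched sources and suppose that $I\ne\emptyset$. At most $|I|$ atoms of $\hat\mu$ are unselected. Apply \eqref{eq:pot} at each of them and average over $I$. This gives $p\in I$ for which the unselected atoms contribute at most $\kappa_*n$ to $\sum_{q\le N}\psi(\|x_q-x_p\|)$. The sources contribute at most $\kappa_*n$. The selected atoms contribute at most $\kappa_*n+ne^\Lambda\rho_0\le\kapp_*n+1$. Thus
\begin{equation}\label{eq:kappa}
\frac1N\sum_{q\le N}\psi(\|x_q-x_p\|)\le\kappa:=3\kappa_*+1 .
\end{equation}
The $\rho_0$-cluster of $p$ is $\{p\}$. By Proposition \ref{prop:mass} and \eqref{eq:Lambda},
\begin{equation}\label{eq:unmatched}
I\ne\emptyset\quad\Longrightarrow\quad\mm\le\sigma(C/h)^{N-1}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:num}.}
A measure with fewer than $n$ atoms can be written with $n'=n-1$, and then $I\ne\emptyset$. For large $C_k$, inequality \eqref{eq:unmatched} with $N-1=2n-2$ contradicts \eqref{eq:sepnum}.\qed

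\medskip
\noindent\textbf{Proof of Proposition \ref{prop:lower}.}
Here we use the original units. In both parts the ball of radius $R$ lies in $\B$.

(a) Let $u_1,\dots,u_L$ be unit vectors along the lines. Since $LM<n$, some nonzero real measure $\nu$ on the support of $\mu_d$ annihilates $(u_l\cdot y)^i$ for all $l\le L$ and $0\le i<M$. Normalize it so that all its weights lie in $[-1,1]$ and one equals $1$. Then $\hat\mu=\mu_d-\mm\nu$ is positive and has fewer than $n$ atoms. On the lines, Taylor's formula gives
\[
|\F\nu|\le n(\Omega R)^M/M!\le n(e\Omega R/M)^M=ne^{-M}.
\]

(b) Project $\mu_d$ orthogonally onto the direction of the line. If the projection has fewer than $n$ atoms, take it as $\hat\mu$. Otherwise take its Gauss quadrature rule with $n-1$ nodes. This rule is positive, lies within distance $R$ of the origin, and is exact up to degree $2n-3$. On the line,
\[
|\F\hat\mu-\F\mu_d|\le2n\mm\Big(\frac{e\Omega R}{2n-2}\Big)^{2n-2}=2n\,16^{1-n}\sigma<\sigma.\tag*{\qed}
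\]

\subsection{Proofs of results for support recovery}

\noindent\textbf{Proof of Theorem \ref{thm:supp}.}
Now $N=2n$. By \eqref{eq:unmatched} and \eqref{eq:sepsupp}, every source is matched. Number the atoms so that $\|\hat x_j-x_j\|\le\rho_0$. This proves the first claim.

The $\rho_0$-clusters are exactly the pairs $\{x_j,\hat x_j\}$. There are no unselected atoms, so \eqref{eq:kappa} holds at every source. Put $\kappa'=10(\kappa+13k)$ and $\mathcal E'=e^\Lambda\mathcal E(\kappa')$. Proposition \ref{prop:mass} gives
\begin{equation}\label{eq:amp}
|a_j-\hat a_j|\le\mathcal E'\le\sigma(C/h)^{2n-1}.
\end{equation}
This is the amplitude estimate. For large $C_k$ it also gives $|\hat a_j|\ge\mm/2$.

Let $g_j=\hat a_j(x_j-\hat x_j)$ and $G=\max_j\|g_j\|$. We claim that $G\le e^\Lambda\mathcal E'$. Suppose not, so that $\gamma^iG>\mathcal E'$ for $i\le J$. Put $Z_i=\{j:\|g_j\|\ge\gamma^iG\}$ and fix $i<J$. For $j\in Z_i$ and random $u\in\U_1$, each of the following events has probability at least $0.9$:
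\begin{itemize}
\item $\Phi(x_j,u)\le\kappa'$, by Lemma \ref{lem:potential}(a),(b) and Markov's inequality;
\item $|u\cdot g_j|\ge\theta\|g_j\|$, by Lemma \ref{lem:potential}(c), since $g_j$ is a multiple of a real vector;
\item $x_j$ lies outside the exceptional set of Lemma \ref{lem:proj} for $\{x_l:l\in Z_i\}$.
\end{itemize}
Fix $u$ for which all three hold for at least $0.7|Z_i|$ indices $j$.

For such $j$, consider the $2^k\rho_0$-cluster of projected atoms that contains $u\cdot x_j$. It is a union of pairs; let $S_j$ be the set of their indices. Its diameter is less than $2^kN\rho_0<\varepsilon/n$, so the sets $S_j$ are disjoint. Its first moment about $u\cdot x_j$ is
\[
\sum_{l\in S_j}\big(u\cdot g_l+(a_l-\hat a_l)\,u\cdot(x_l-x_j)\big).
\]
Lemma \ref{lem:1d}(iii) and \eqref{eq:amp} therefore give $|\sum_{l\in S_j}u\cdot g_l|\le2\mathcal E'<2\gamma^{i+1}G$. On the other hand,
\[
|u\cdot g_j|\ge\theta\gamma^iG\ge(2^kn+2)\gamma^{i+1}G .
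\]
Since $\|u\|\le2^k$, some $l\in S_j\setminus\{j\}$ belongs to $Z_{i+1}$. Hence $|Z_{i+1}|\ge1.4|Z_i|$ for all $i<J$. As $Z_0\ne\emptyset$ and $1.4^J>n$, this is impossible, and the claim follows.

Consequently $\|\hat x_j-x_j\|\le2G/\mm\le(C/h)^{2n-1}\sigma/\mm$. Multiplying by the unit $n^{1/k}d$, and absorbing $n^{1/k}$ into $C^{2n-1}$, gives the location estimate.\qed

\section{Projection based support recovery algorithm}

This section proves Theorem \ref{thm:alg}. We rescale as in Section 3, using the given $d$, and form $\Phi$ from the $n$ sources alone. Only directions in $\U_1$ are used. Call $u$ \emph{clear at $x$} if $\Phi(x,u)\le10(\kappa_*+13k)$. By \eqref{eq:pot}, Lemma \ref{lem:potential} and Markov's inequality, at every $x\in\R^k$ at least $90\%$ of the directions are clear. The algorithm does not know which ones.

We run through the scales in increasing order, writing $\delta_i=\rho_{J-i}$. By \eqref{eq:sepsupp} and \eqref{eq:Lambda}, a large enough $C_k$ ensures that
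\begin{equation}\label{eq:small}
C^n\sigma h^{1-2n}\le\mm e^{-\Lambda}/8
\end{equation}
for each constant $C$ that occurs below.

\subsection{Computations on one line}

\begin{lem}\label{lem:line}
Let $u\in\U_1$ and $z_j=u\cdot x_j$. The following can be computed from the samples on this line, within the operation count of Theorem \ref{thm:alg}.
\begin{enumerate}
\item[(a)] A list $\mathcal L_u$ of at most $2n$ real numbers with this property: if $u$ is clear at $x_p$ and $|z_p-z_j|>\delta_0$ for all $j\ne p$, then $z_p$ is within $\delta_0$ of $\mathcal L_u$.
\item[(b)] An estimate of the total amplitude of the $z_j$ inside a given circle. Here the circle has a real centre, has radius at most $2^\ell r$, where $r=2^k\delta_i$, and stays at distance at least $r/4$ from all $z_j$. The error is at most $\mm e^{-\Lambda}/4$ if the circle encloses $u\cdot x$ for some $x$ within $\rho_0$ of $\B$ at which $u$ is clear.
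\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal Y$ be the linear functional on polynomials in $\xi$ of degree less than $2n$ that sends $\xi^m$ to the $m$-th sample. Let $\|Q\|$ be the Euclidean norm of the coefficients. On polynomials of degree at most $n$ define
\[
\|Q\|_*^2=\|Q\|^2+\sigma^{-2}\sum_{m=0}^{n-1}|\mathcal Y(\xi^mQ)|^2,\qquad
\mathcal K(\zeta)=\max_{\|Q\|_*\le1}|Q(\zeta)|.
\]
Both $\mathcal K(\zeta)$ and a maximizer are found by linear algebra. On the unit circle $\mathcal K^2$ is a trigonometric polynomial of degree at most $n$.

Take $\zeta_j$ and $Q_0$ as in Lemma \ref{lem:1d}, with $N=n$. Only the noise contributes to $\mathcal Y(\xi^mQ_0)$, so $\|Q_0\|_*\le C^n$. If $\|Q\|_*\le1$, then $|\sum_ja_jQ(\zeta_j)\zeta_j^m|\le(1+\sqrt{n+1})\sigma$ for $m<n$. By these two facts and Lemma \ref{lem:1d}(i),
\begin{equation}\label{eq:capon}
\mathcal K(\zeta)\ge c^n|Q_0(\zeta)|,\qquad
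\Big|Q_0(\zeta)\sum_j\frac{a_jQ(\zeta_j)}{\zeta-\zeta_j}\Big|\le C^n\sigma\qquad(|\zeta|\le2,\ \|Q\|_*\le1).
\end{equation}

(a) Lemma \ref{lem:1d}(ii) gives $|Q_0'(\zeta_p)|\ge c^nh^{n-1}$. It also gives $|Q_0(e^{ihz})|\ge c^nh^n$ at $z=z_p\pm\delta_0/2$. Evaluating \eqref{eq:capon} at these three points yields
\[
\mathcal K(\zeta_p)\le C^n\sigma h^{1-n}/\mm,\qquad\mathcal K(e^{ih(z_p\pm\delta_0/2)})\ge c^nh^n .
\]
By \eqref{eq:small} the first bound is smaller than the second. So $\mathcal K(e^{ihz})^2$ is not constant and has a critical point within $\delta_0/2$ of $z_p$. Let $\mathcal L_u$ consist of the critical points with $-\pi<hz\le\pi$, computed to accuracy $\delta_0/2$ by bisection with Sturm sequences. Let it be empty if the function is constant. The cost is polynomial in $n$ and $\log(1/(h\delta_0))$, and \eqref{eq:small} bounds $\log(1/h)$ as required.

(b) For each $\zeta$, take a maximizer $Q$ for $\mathcal K(\zeta)$ and put
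\[
\widetilde R(\zeta)=\frac1{Q(\zeta)}\,\mathcal Y\Big(\frac{Q(\zeta)-Q(\xi)}{\zeta-\xi}\Big),\qquad R(\zeta)=\sum_j\frac{a_j}{\zeta-\zeta_j}.
\]
For $|\zeta|\le2$, the quantity $Q(\zeta)(R-\widetilde R)(\zeta)$ differs from $\sum_ja_jQ(\zeta_j)/(\zeta-\zeta_j)$ by a noise term of size at most $C^n\sigma$. Since $|Q_0(\zeta)|\le3^n$, \eqref{eq:capon} gives
\[
|R(\zeta)-\widetilde R(\zeta)|\le C^n\sigma/|Q_0(\zeta)|^2 .
\]
Let $F(z)=ihe^{ihz}R(e^{ihz})$ as in \eqref{eq:F}, and define $\widetilde F$ from $\widetilde R$ in the same way. The desired total is $\frac1{2\pi i}\oint F$. We return the trapezoidal rule for this integral, with $\widetilde F$ in place of $F$.

By Lemma \ref{lem:1d}(ii), $|F-\widetilde F|\le C^n\sigma h^{1-2n}$ on the circle. By \eqref{eq:small}, the replacement changes the result by at most $\mm e^{-\Lambda}/8$. Moreover, $F$ is holomorphic and bounded by $Cnm_{\max}/r$ within distance $r/8$ of the circle. This region contains an annulus of relative width $c2^{-\ell}$. By the geometric convergence of the trapezoidal rule, $C2^\ell(\Lambda+\log(m_{\max}/\mm))$ nodes make the quadrature error for $F$ at most $\mm e^{-\Lambda}/8$.
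\end{proof}

\subsection{Finding candidate locations}
A source that cancels with others may be missing from the lists. We therefore enlarge the lists repeatedly by the projections of the candidates already found. Let $i_*=\lfloor\log_2(2n)\rfloor$ and $W_0=\emptyset$.

\medskip
\noindent\textbf{Algorithm 1.} For $i=0,\dots,i_*-1$:
\begin{enumerate}
\item Put $T_u=\mathcal L_u\cup\{u\cdot w:w\in W_i\}$. Let $A_i$ be the set of $x\in\R^k$ such that $u\cdot x$ is within $2^{k+1}\delta_i$ of $T_u$ for at least half of the directions.
\item Solve every nonsingular system of $k$ equations of the form $u\cdot x=z\pm2^{k+1}\delta_i$ with $z\in T_u$. Keep the solutions that lie in $A_i$ and within $\delta_{i+1}$ of $\B$.
\item Let $W_{i+1}$ be a maximal subset of these solutions with mutual distances greater than $\delta_{i+1}/2$.
\end{enumerate}

\begin{lem}\label{lem:cand}
Each $W_i$ has at most $(2n)^3$ points, and every source is within $\delta_{i_*}$ of $W_{i_*}$.
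\end{lem}

\begin{proof}
Take $W'\subset W_{i+1}$ with $|W'|\le2^\ell$, and apply Lemma \ref{lem:proj} to it. For some $u$, at least $0.4|W'|$ of its points are non-exceptional and project to within $2^{k+1}\delta_i$ of $T_u$. Their projections are more than $\varepsilon\delta_{i+1}/2>2^{k+2}\delta_i$ apart. Hence $|W'|\le2.5(2n+|W_i|)$. By induction this bound is less than $2^\ell$, so it holds for $W_{i+1}$ itself, and
\[
|W_{i+1}|+4n\le4n\cdot2.5^{\,i+1}\le(2n)^3 .
\]

Each point of $A_i$ lies in a polyhedron contained in $A_i$, namely an intersection of slabs of width $2^{k+2}\delta_i$ for at least half of the directions. By Lemma \ref{lem:potential}(c), this polyhedron has diameter at most $2^{k+2}\delta_i/\theta\le\delta_{i+1}/2$. Its vertices solve systems listed in step 2. So every source in $A_i$ is within $\delta_{i+1}$ of $W_{i+1}$.

Let $Z$ be the set of sources not within $\delta_i$ of $W_i$. All other sources lie in $A_i$. Call $x_p\in Z$ \emph{crowded} for $u$ if another point of $Z$ projects to within $\delta_0$ of $u\cdot x_p$. Apply Lemma \ref{lem:proj} to $Z$. The non-exceptional points project at least $\varepsilon n^{-1/k}>2\delta_0$ apart, so at most $2|E_u|$ points are crowded. The average of this number is at most $0.2|Z|$. Hence at least half of the points of $Z$ are crowded for at most $40\%$ of the directions.

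Let $x_p$ be such a point. For at least half of the directions, $x_p$ is not crowded and $u$ is clear at $x_p$. For each of these directions, either Lemma \ref{lem:line}(a) applies, or $u\cdot x_p$ is within $\delta_0$ of the projection of a source outside $Z$. In both cases $u\cdot x_p$ is within $2^{k+1}\delta_i$ of $T_u$, so $x_p\in A_i$. Thus $|Z|$ is at least halved in every round. Since $2^{i_*}>n$, it ends at zero.
\end{proof}

In particular, Algorithm 1 runs in polynomial time for fixed $k$.

\subsection{Selecting the sources}
Put $W=W_{i_*}$. For the analysis, move each source to a point of $W$ within $\delta_{i_*}$, and call the resulting measure $\mu'$. We estimate $\mu'$ cluster by cluster.

\medskip
\noindent\textbf{Algorithm 2.} Start with $V=W$. For $i=i_*+1,\dots,J-1$:
\begin{enumerate}
\item Call the $\delta_i$-clusters of $V$ \emph{current}, and let $M_i$ be their number. If $V$ has at most $0.99M_i$ clusters at scale $\delta_{i+1}$, pass to the next $i$.
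\item Put $r=2^k\delta_i$. For each $u$, call the $r$-clusters of $(u\cdot w)_{w\in W}$ \emph{windows}. Call a current cluster \emph{exposed} if it is the only current cluster in its window for at least $2/3$ of the directions.
\item For each exposed cluster and each such direction, estimate the mass of the window by Lemma \ref{lem:line}(b). Use the circle whose diameter is the convex hull of the window, extended by $r/2$ at both ends. Subtract the recorded masses of the clusters removed earlier that lie in this window.
\item Record, as the mass of the exposed cluster, the median of these values, taken separately for real and imaginary parts. Remove all exposed clusters from $V$.
\end{enumerate}
Finally, return one point from each removed cluster whose recorded mass has modulus greater than $\mm/2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:alg}.}
Each current or previously removed cluster lies in a single window, because $\|u\|\le2^k$.

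We first show that $M_{i+1}\le0.99M_i$. This is immediate if the round is skipped. Otherwise choose one point in each $\delta_{i+1}$-cluster of $V$, and apply Lemma \ref{lem:proj} to the chosen points. The non-exceptional ones project more than $\varepsilon\delta_{i+1}>2^\ell r$ apart, so they lie in different windows. On average, the current clusters thus occupy at least $0.9\cdot0.99M_i>0.89M_i$ windows. The number of clusters alone in their window is at least twice the number of occupied windows minus $M_i$, so its average is at least $0.78M_i$. By Markov's inequality, at most $0.66M_i$ clusters fail to be exposed. Since $0.99^{70}<1/2$ and there are more than $70\ell$ rounds, $V$ ends up empty.

Next we bound the errors. Moving a source changes its projection by at most $2^k\delta_{i_*}\le r/4$. So each circle in step 3 stays at distance at least $r/4$ from all projected sources, and the amplitude it encloses is the $\mu'$-mass of its window. Fix a point of the exposed cluster. More than half of the directions used for this cluster are clear at that point, and for them Lemma \ref{lem:line}(b) applies. Suppose that all earlier recorded masses have error at most $E$, where $E\ge\mm e^{-\Lambda}/4$. Then the new ones have error at most $\sqrt2(1+2^\ell)E\le E/\gamma$. Hence every recorded mass has error at most $\gamma^{-J}\mm e^{-\Lambda}/4\le\mm/4$.

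The removed clusters partition $W$. A source moved into one of them is within $(2^\ell+1)\rho_0<n^{-1/k}/4$ of all its points. Each cluster therefore receives at most one source. Its recorded mass exceeds $\mm/2$ in modulus exactly when it receives one. Returning to the original units proves the accuracy claim, and Lemmas \ref{lem:line} and \ref{lem:cand} give the operation count.\qed

\section{Appendix}

Here we prove the properties of the directions constructed in Section \ref{sec:array}. For a function $f$ and two points $p,q$, write $\Delta f=f(p)-f(q)$. The first lemma is a form of the familiar argument that charges a pair to its lighter side.

\begin{lem}\label{lem:marks}
Let $|X|\le2^\ell$ and $f:X\to\R$. There are sets $S_f(p)\subset\mathbb Z$, $p\in X$, each with at most $3\ell$ elements, such that $\lfloor\log_2|\Delta f|\rfloor\in S_f(p)\cup S_f(q)$ whenever $\Delta f\ne0$.
\end{lem}

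\begin{proof}
Put $n_p(s)=\#\{q:|f(q)-f(p)|<2^s\}$ and $S_f(p)=\{s\in\mathbb Z:n_p(s+2)\ge2n_p(s-1)\}$. The function $n_p$ is nondecreasing and takes values in $[1,2^\ell]$. So $S_f(p)$ has at most $\ell$ elements in each residue class modulo $3$.

Suppose that $2^s\le|\Delta f|<2^{s+1}$. The sets counted by $n_p(s-1)$ and $n_q(s-1)$ are disjoint, and both are counted by $n_p(s+2)$ and by $n_q(s+2)$. If $n_p(s-1)\le n_q(s-1)$, then $s\in S_f(p)$. Otherwise $s\in S_f(q)$.
\end{proof}

The slopes in $\mathcal T$ have two binary digits for the following reason. A collision then ties together the sizes of three differences, and two of the three must be recorded at the same endpoint.

\begin{lem}\label{lem:merge}
Let $|X|\le2^\ell$ and $f,g:X\to\R$. There are sets $E_\tau\subset X$, $\tau\in\mathcal T$, such that each point lies in $E_\tau$ for a proportion at most $81\ell^2/B$ of the $\tau$, and
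\[
|\Delta f+\tau\Delta g|\ge2^{-2B-3}\max\{|\Delta f|,|\Delta g|\}\qquad\text{for all }p,q\in X\setminus E_\tau .
\]
\end{lem}

\begin{proof}
Write $\tau=\alpha+\beta$ with $\alpha=2^{-i}$ and $\beta=2^{-B-1-j}$. Then $\beta\le\alpha/4$, $2^{-2B-3}\le\beta/4$ and $\tau\le5/8$. Put $f_i=f+2^{-i}g$. Let $p\in E_\tau$ if two of the three sets
\[
S_g(p),\qquad i+S_f(p),\qquad B+1+j+S_{f_i}(p)
\]
contain elements that differ by at most $1$. For the first two sets this happens for at most $3(3\ell)^2$ values of $i$. For each of the other two pairs and each fixed $i$, it happens for at most $3(3\ell)^2$ values of $j$. This gives the stated proportion.

Suppose that the inequality fails for $p,q$. Since $\tau\le5/8$, we must have $|\Delta g|>|\Delta f|$. Thus $|\Delta f+\tau\Delta g|<\frac\beta4|\Delta g|$. It follows that the three numbers
\[
|\Delta g|,\qquad|\Delta f|/\alpha,\qquad|\Delta f_i|/\beta
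\]
all lie between $\frac34|\Delta g|$ and $\frac{21}{16}|\Delta g|$. The integer parts of their binary logarithms therefore differ by at most $1$. By Lemma \ref{lem:marks}, each of these integers belongs to the corresponding set at $p$ or at $q$. Two of them belong to sets at the same endpoint, and that endpoint lies in $E_\tau$.
\end{proof}

\begin{lem}\label{lem:proj}
Let $X\subset\R^k$ with $|X|\le2^\ell$, and let $0\le t\le2$. To each $u=u(t,\tau)$ one can assign an exceptional set $E_u\subset X$ such that
\[
|u\cdot(p-q)|\ge\varepsilon\|p-q\|\qquad\text{for all }p,q\in X\setminus E_u,
\]
and such that each point of $X$ is exceptional with probability at most $0.1$ for random $\tau\in\mathcal T^\lambda$. In particular, the same holds for random $u$ in $\U_j(t_0)$ or in $\U_1$.
\end{lem}

\begin{proof}
Put $f_1(x)=v(t)\cdot x$. For $2\le i\le k$ let $f_i$ be $\theta$ times the $i$-th coordinate, and for $k<i\le2^\lambda$ let $f_i=0$. Solving for the coordinates gives $\max_i|\Delta f_i|\ge4^{-k}\theta\|p-q\|$.

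In round $b=1,\dots,\lambda$, group the current functions into consecutive pairs $(f,g)$, and replace each pair by $f+\tau_bg$. The final function is $\sum_iw_i(\tau)f_i(x)=u\cdot x$. The functions entering round $b$ depend only on $\tau_1,\dots,\tau_{b-1}$, so Lemma \ref{lem:merge} applies conditionally on these. There are fewer than $2k$ replacements in all. Let $E_u$ be the union of their exceptional sets. A given point lies in it with probability at most $162k\ell^2/B<0.1$. For $p,q\notin E_u$, each round reduces the largest difference by a factor of at most $2^{2B+3}$. This gives the constant $\varepsilon$.
\end{proof}

\begin{lem}\label{lem:potential}
Let $x\in\R^k$.
\begin{enumerate}
\item[(a)] For random $t_0\in\mathcal P$, we have $\E\,\psi(v(t_0)\cdot x)\le\psi(\|x\|)+6k$.
\item[(b)] Fix $t_0\in\mathcal P$ and $1\le j\le J$. Let $u_*=v(t_0)$ if $j=1$, and let $u_*\in\U_{j-1}(t_0)$ otherwise. For random $u\in\U_j(t_0)$,
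\[
\E\,\big(\psi(u\cdot x)-\psi(u_*\cdot x)\big)^+\le7k/J .
\]
\item[(c)] For random $u\in\U_j(t_0)$, we have $|u\cdot x|\ge\theta\|x\|$ with probability at least $0.9$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $x\ne0$. Factor $P(t)=v(t)\cdot x/\|x\|=a\prod_i(t-z_i)$, with at most $k-1$ complex roots. Its coefficient vector has norm one, so $|a|\prod_i(1+|z_i|)\ge1$. For $0\le t\le2$ we have $1+|z_i|\le4\max\{1,|t-z_i|\}$. Hence
\begin{equation}\label{eq:P}
|P(t)|\ge4^{1-k}\prod_i\min\{1,|t-z_i|\}.
\end{equation}

(a) Since $\psi(ss')\le\psi(s)+\psi(s')$, inequality \eqref{eq:P} gives
\[
\psi(v(t_0)\cdot x)\le\psi(\|x\|)+(k-1)\log4+\sum_i\psi(|t_0-z_i|).
\]
The points of $\mathcal P$ on one side of $\operatorname{Re}z_i$ contribute in total at most $\Lambda+\sum_{m=1}^\Lambda\log(\Lambda/m)\le2\Lambda$. So each root contributes at most $4$ on average.

(b) Write $u=u(t_0+s,\tau)$ and $b_i=|z_i-t_0|$. Call $s$ \emph{resonant} if $|\log(s/b_i)|<1/\Lambda$ for some $b_i>0$. At most $2(k-1)$ of the $J\Lambda$ offsets in $\mathcal S_j$ are resonant. As $0\le\psi\le\Lambda$, they contribute at most $2(k-1)/J$ to the expectation.

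If $s$ is not resonant, then $|t_0+s-z_i|\ge|s-b_i|\ge e^{-J^2}/(2\Lambda)$ for all $i$. By \eqref{eq:P} and the definition of $\theta$,
\begin{equation}\label{eq:nonres}
|P(t_0+s)|\ge2kJ\theta .
\end{equation}
Let $s_*$ be the offset of $u_*$, with $s_*=0$ if $j=1$. Since $0\le s_*\le s$,
\[
\frac{|P(t_0+s_*)|}{|P(t_0+s)|}\le\varrho(s):=\prod_i\frac{s+b_i}{|s-b_i|},\qquad\varrho(s)\ge1 .
\]
The vectors $u$ and $u_*$ are within $k\theta$ of $v(t_0+s)$ and $v(t_0+s_*)$ respectively. By \eqref{eq:nonres},
\[
\psi(u\cdot x)-\psi(u_*\cdot x)\le\log^+\frac{|u_*\cdot x|}{|u\cdot x|}
\le\log\frac{\varrho(s)+1/(2J)}{1-1/(2J)}\le\log\varrho(s)+\frac2J .
\]
Now $\log\varrho(s)=\sum_{b_i>0}H(\log s-\log b_i)$, where $H(y)=\log\coth(|y|/2)$. The function $H$ decreases in $|y|$, and $\int_\R H=\pi^2/2<5$. The numbers $\log s$ have spacing $1/\Lambda$. So each root contributes at most $5\Lambda$ to the sum over non-resonant offsets, and at most $5/J$ to the expectation. The total is at most $(7(k-1)+2)/J\le7k/J$.

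(c) For non-resonant $s$, \eqref{eq:nonres} gives $|u\cdot x|\ge(2J-1)k\theta\|x\|$. Resonance has probability at most $2k/(J\Lambda)<0.1$.
\end{proof}

\end{document}
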